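# Stochastic Separation Theorems for Causal Data Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error of an Artificial Intelligence (AI) system can be corrected without damage to other skills if a hyperplane separates it from the rest of the data. Gorban, Grechuk and Tyukin proved that this is possible for all points of an exponentially large dependent sample, provided that each point is "smeared" conditionally on all the others, including the future ones. We ask what remains if each point is smeared conditionally on the past only. We prove that *almost all* points remain separable, with a margin independent of the dimension. For $M$ points in the $n$-dimensional ball with conditional densities at most $r^{-n}$ times the uniform density, we find a phase transition at $r=1/\sqrt2$. Above it, all points are separable up to $M\approx(\sqrt2 r)^n$, and this base is optimal. Below it, separability can already fail for $n+2$ points. In this second phase, for $n+2\le M\le e^{o(n)}$, the worst-case number of inseparable points is asymptotic to $\min\{M-n-1,\ 2M\ln(1/r)/\ln(n/\ln M)\}$. The extremal flows are built from a feedback code for the Gaussian channel.

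**Index Terms:** stochastic separation, error correction, dependent data, feedback, convex hull, blessing of dimensionality

## I. Introduction

An AI system meets its data one item at a time, and later items often depend on earlier ones. Users repeat a failed query with variations, and a robot returns to a place where it made a mistake. A linear corrector, which cuts one erroneous situation off by a hyperplane, has to survive such reactions.

The theory of these correctors rests on stochastic separation theorems [2]: in high dimension, every point of an exponentially large random sample is typically a vertex of its convex hull. Bárány and Füredi [3] proved this for the uniform distribution in a ball, and Donoho and Tanner [4] discussed the Gaussian case. To cover real data flows, Gorban, Grechuk and Tyukin [1], [5] replaced independence by *Smeared Absolute Continuity* (SmAC). This condition says that a point is unlikely to fall into a convex set of very small volume, given **all the other points**. The later bound for dependent samples with bounded density [6, Corollary 1] uses the same conditioning. The recent necessary and sufficient condition of [7] concerns independent identically distributed (i.i.d.) samples.

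Conditioning on all other points is a strong requirement for a flow. Fresh noise makes a point unpredictable from the past, but the future may still reveal where the point was. This leads to the question of the present paper:

*How many points can become inseparable if SmAC is required only conditionally on the past?*

One-sided conditions are familiar elsewhere, as block sources in randomness extraction [8] and as smooth adaptive adversaries in online learning [9]. The closest result known to us is the coupling of Haghtalab, Roughgarden and Shetty [9]. It places $M$ points with conditional densities at most $r^{-n}$ times the uniform one inside an i.i.d. uniform sample of size about $Mr^{-n}\ln M$. Together with [3], this gives exponential separability for $r>1/\sqrt2$. It gives no such conclusion for smaller $r$, whereas the theorem of [1] holds for every $r>0$.

Our answer has three parts.

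- Under the one-sided SmAC condition, an exponentially large flow has at most an $\varepsilon$-fraction of points with margin below a constant (Theorem 1).
- For $r<1/\sqrt2$ and $n+2\le M\le e^{o(n)}$, the worst-case number of inseparable points is
$$
(1+o(1))\min\left\{M-n-1,\ \frac{2M\ln(1/r)}{\ln(n/\ln M)}\right\}.\tag{1}
$$
There is a similar sharp law for points with small margin (Theorems 2 and 3).
- The sample size up to which *all* points are guaranteed to be separable is exactly $n+1$ for $r<1/\sqrt2$. For $r>1/\sqrt2$ it is $(\sqrt2r)^n$, up to a polynomial factor (Corollary 1 and Theorem 4).

The constant in (1) has an information-theoretic meaning. A Gaussian channel with noise power $r^2$ and signal power $1-r^2$ has capacity $\ln(1/r)$. To hide an old point in the convex hull, the future points "transmit" its position with accuracy $\sqrt{\ln M/n}$. Our construction does this by the feedback method of Elias [10] and Schalkwijk and Kailath [11], modified so that decoding is a convex combination.

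## II. Separation of almost all points

### A. The causal SmAC condition

Let $\mathbb B_n$ be the unit ball in $\mathbb R^n$, $V_n$ the Lebesgue measure, and $\omega_n=V_n(\mathbb B_n)$. The *volume radius* of a set is $\operatorname{vr}(S)=(V_n(S)/\omega_n)^{1/n}$. Throughout, $M\ge2$ and
$$
\rho=\sqrt{2\ln M/n}.
$$

**Definition 1.** A random sequence $x_1,\dots,x_M$ is *causal SmAC* with constants $A\in(0,1]$, $B\in(0,1)$, $C>0$ if, for every $t$, every value of the past, and every convex $S$ with $\operatorname{vr}(S)\le A$,
$$
\mathbb P(x_t\in\mathbb B_n\setminus S\mid x_1,\dots,x_{t-1})\ge1-CB^n .
$$

**Definition 2.** Let $0<r\le1$. A random sequence in $\mathbb B_n$ is an *$r$-flow* if the conditional density of each $x_t$, given $x_1,\dots,x_{t-1}$, is at most $1/(r^n\omega_n)$.

Note the following.

- These are the conditions of [1, Definition 1 and Proposition 1], with the future removed from the conditioning. Averaging over the future shows that SmAC implies causal SmAC.
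- An $r$-flow is causal SmAC with $C=1$, any $B\in(0,1)$, and $A=Br$.
- For large $n$, a constant factor in the density bound is absorbed by an arbitrarily small decrease of $r$.

**Example 1** (Perturbed data with feedback). Choose $y_t\in(1-r)\mathbb B_n$ as any function of the past, and draw $x_t$ uniformly from $y_t+r\mathbb B_n$. The result is an $r$-flow. With centres fixed in advance, this is Example 2 of [1].

The *margin* of a point is its distance to the convex hull of the other points. Let $H_\gamma$ be the number of points with margin at most $\gamma$. We call points with zero margin *hidden*. These are exactly the points that are not linearly separable from the rest, and there are $H_0$ of them.

We need two geometric facts. The first is standard.

**Proposition 1.** *If $P$ is the convex hull of at most $N$ points of $\mathbb B_n$ and $D\ge0$, then $\operatorname{vr}(P+D\mathbb B_n)\le\sqrt{2\ln N/n}+D$.*

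*Proof.* Urysohn's inequality [12] states that $\operatorname{vr}(S)\le\mathbb E\max_{x\in S}(x,\theta)$ for compact convex $S$, where $\theta$ is uniform on the unit sphere. For $\|x\|\le1$ we have $\mathbb Ee^{u(x,\theta)}\le e^{u^2/2n}$. By Jensen's inequality, $\mathbb E\max_{x\in P}(x,\theta)\le(\ln N)/u+u/(2n)$ for all $u>0$. Optimise over $u$. ∎

**Proposition 2.** *Let $F\subset\mathbb B_n$ be a finite set with pairwise distances at least $d$, and let $0\le\gamma<d^2/2$. Let $F'$ be the set of its points with margin greater than $\gamma$. Then $F'\neq\emptyset$, and every point of $F$ is within distance $5\gamma/d^2$ of $\operatorname{conv}F'$.*

*Proof.* For a vector $\theta$ and $\kappa>0$, let $x^*$ maximise $\varphi(y)=(\theta,y)+\kappa\|y\|^2$ on $F$. If $x^*\notin F'$, some convex combination $\sum p_yy$ of the other points equals $x^*+e$ with $\|e\|\le\gamma$. Then
$$
0\ge\sum p_y\varphi(y)-\varphi(x^*)=(\theta+2\kappa x^*,e)+\kappa\sum p_y\|y-x^*\|^2,
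$$
and hence
$$
\kappa d^2\le(\|\theta\|+2\kappa)\gamma.\tag{2}
$$
For $\theta=0$ this is false, so $F'\ne\emptyset$.

Now let $x\in F$ be at distance $D\in(0,2]$ from $\operatorname{conv}F'$. Choose a unit $\theta$ with $(\theta,x-y)\ge D$ for all $y\in F'$. For $\kappa<D$ we have $\varphi(x)>\varphi(y)$ on $F'$, so $x^*\notin F'$. Then (2) gives $\kappa d^2\le5\gamma$. Let $\kappa\to D$. ∎

### B. General theorem

Causal SmAC does not require a density, and it gives no direct control of a point relative to later ones. We use it only to keep each point far from a large multiple of the symmetric convex hull of its predecessors. The rest of the argument is deterministic.

**Proposition 3.** *For $d,\varepsilon\in(0,1)$ there is $\lambda_0=\lambda_0(d,\varepsilon)\in(0,1)$ with the following property. Suppose that $x_1,\dots,x_M\in\mathbb B_n$ satisfy*
$$
\Big\|x_t-\sum_{i<t}c_ix_i\Big\|\ge d\quad\text{for all } t \text{ and all } \|c\|_1\le1/\lambda_0.\tag{3}
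$$
*If every $x_t$ is within distance $\lambda_0$ of the convex hull of points $v_1,\dots,v_m\in\mathbb B_n$, then $m\ge(1-\varepsilon)M$.*

*Proof.* Choose an integer $K\ge\max\{4/d^2,20/\varepsilon\}$ so large that
$$
e\left(\frac{20}{\varepsilon K}\right)^{\varepsilon/2}<\frac{d^4}{4}.\tag{4}
$$
Put $\eta=K^{-2K}/2$, $J=\lceil4/(\varepsilon\eta)\rceil$ and $\lambda_0=2^{-J}\eta$.

*Step 1: almost orthogonal residuals.* Consider the lasso regression [13] of $x_t$ on its past:
$$
\Phi_t(\lambda)=\min_c\Big(\Big\|x_t-\sum_{i<t}c_ix_i\Big\|^2+2\lambda\|c\|_1\Big)\in[0,1].
$$
Let $c^t(\lambda)$ be a minimiser. Using it as a competitor at $\lambda/2$ gives
$$
\lambda\|c^t(\lambda)\|_1\le\Phi_t(\lambda)-\Phi_t(\lambda/2).
$$
Sum over $t$ and over $\lambda=\eta/2,\dots,\eta/2^J$. The right side telescopes, so one of these values of $\lambda$ satisfies $\sum_t\lambda\|c^t\|_1\le M/J$. Fix it. The set $T=\{t:\lambda\|c^t\|_1\le\eta/2\}$ then has size $N\ge(1-\varepsilon/2)M$.

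Let $\theta_t=x_t-\sum_{i<t}c^t_ix_i$. Since $\Phi_t\le1$, we have $\|\theta_t\|\le1$ and $\|c^t\|_1\le1/\lambda_0$. Thus $\|\theta_t\|\ge d$ by (3). The optimality conditions give
$$
|(\theta_t,x_i)|\le\lambda\quad(i<t),\qquad(\theta_t,x_t)=\|\theta_t\|^2+\lambda\|c^t\|_1\ge d^2.\tag{5}
$$
For $i<t$ in $T$ it follows that $|(\theta_t,\theta_i)|\le\lambda(1+\|c^i\|_1)\le\eta$.

Take $v\in\mathbb B_n$ and put $\alpha_t=(\theta_t,v)$. Let $\Gamma=\sum\alpha_t^2$, where the sums run over $t\in T$ with $|\alpha_t|\ge K^{-K}$. Since $\Gamma=(\sum\alpha_t\theta_t,v)$,
$$
\Gamma^2\le\Big\|\sum\alpha_t\theta_t\Big\|^2\le\Gamma+\eta\Big(\sum|\alpha_t|\Big)^2\le\Gamma+\Gamma^2/2,\qquad\text{so }\Gamma\le2.\tag{6}
$$

*Step 2: an almost triangular matrix of rank at most $m$.* For $i\in T$ choose convex weights $P_{ji}$ with $\|x_i-\sum_jP_{ji}v_j\|\le\lambda_0$. Put $\Theta_{tj}=(\theta_t,v_j)$ for $t\in T$.

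For $\tau\in\{K^{-1},\dots,K^{-K}\}$, let $\Theta'$ keep the entries of $\Theta$ with modulus in $[\tau,K\tau)$, and let $\Theta''$ keep those with modulus at least $K\tau$. All other entries are set to zero. By convexity, the Frobenius norm satisfies
$$
\|\Theta'P\|_F^2\le\sum_{i,j}P_{ji}\sum_t(\Theta'_{tj})^2 .
$$
The $K$ intervals $[\tau,K\tau)$ are disjoint, so by (6) the right sides add up to at most $2N$. Fix $\tau$ with $\|\Theta'P\|_F^2\le2N/K$. Also by (6), every column of $\Theta''$, and hence of $\Theta''P$, has $\ell_1$-norm at most $2/(K\tau)$.

The $N\times N$ matrix $Q=(\Theta'+\Theta'')P$ has rank at most $m$. It satisfies $\|Q\|_F^2\le2N$ and $|Q_{ti}-(\theta_t,x_i)|\le\tau+\lambda_0$. Write $Q=U+R$, where $R$ consists of the entries with $i<t$. Since $\lambda+\lambda_0\le\tau$, (5) shows that the entries of $R$ have modulus at most $2\tau$. It also shows that the diagonal entries of the triangular matrix $U$ are at least $d^2-2/K\ge d^2/2$. Moreover,
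$$
\|R\|_F^2=\sum_{t,i}R_{ti}Q_{ti}\le\|R\|_F\sqrt{\frac{2N}K}+2\tau\cdot\frac{2N}{K\tau}\le\frac{\|R\|_F^2}{2}+\frac{5N}K .
$$
Therefore $\|R\|_F^2\le10N/K$.

*Step 3: the determinant.* Suppose that $m<(1-\varepsilon)M$. Then $h=N-m\ge\varepsilon N/2$. Because $U+R$ has rank at most $m$, the Eckart–Young theorem shows that the $h$ smallest squared singular values of $U$ sum to at most $\|R\|_F^2$. The other $m$ sum to at most $2N$. Apply the inequality of arithmetic and geometric means to both groups:
$$
\left(\frac{d^4}4\right)^N\le(\det U)^2\le\left(\frac{10N}{Kh}\right)^h\left(\frac{2N}m\right)^m\le\left(\frac{20}{\varepsilon K}\right)^{\varepsilon N/2}e^N .
$$
This contradicts (4). ∎

**Theorem 1.** *For $A\in(0,1]$ and $\varepsilon\in(0,1)$ there are $\gamma>0$ and $b>1$, depending only on $A$ and $\varepsilon$, such that every causal SmAC sequence with constants $A,B,C$ and length $M\le b^n/2$ satisfies*
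$$
\mathbb P(H_\gamma\le\varepsilon M)\ge1-MCB^n .
$$

*Proof.* Put $d=A/2$, take $\lambda_0$ from Proposition 3, and set $b=\exp(d^2\lambda_0^2/2)$ and $\gamma=\lambda_0d^2/5$. The convex set
$$
S_t=\lambda_0^{-1}\operatorname{conv}\{0,\pm x_1,\dots,\pm x_{t-1}\}+d\,\mathbb B_n
$$
is determined by the past. If the past lies in $\mathbb B_n$, Proposition 1 gives
$$
\operatorname{vr}(S_t)\le\lambda_0^{-1}\sqrt{2\ln(2M)/n}+d\le A .
$$
Summing over the possible times of first failure, we find that $x_t\in\mathbb B_n\setminus S_t$ for all $t$ with probability at least $1-MCB^n$.

On this event (3) holds, and in particular the pairwise distances are at least $d$. By Proposition 2, all points are within $\lambda_0$ of the convex hull of the $M-H_\gamma$ points with margin greater than $\gamma$. Proposition 3 gives $M-H_\gamma\ge(1-\varepsilon)M$. ∎

By Novikoff's theorem [14], the perceptron separates a point with margin $\gamma$ from the other points of $\mathbb B_n$ after at most $4/\gamma^2$ updates. Thus, for all but $\varepsilon M$ points, the number of updates is bounded independently of $n$ and $M$.

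### C. Explicit estimate for bounded densities

The constants in Theorem 1 are very poor. For $r$-flows we get a much better bound by applying the volume argument of [1] to many points simultaneously.

**Theorem 2.** *Let $\gamma\ge0$ and $\Delta=\rho+20\gamma/r^2<1$. Every $r$-flow satisfies*
$$
H_\gamma<M\,\frac{\ln(1/r)+2/n}{\ln(1/\Delta)}\tag{7}
$$
*with probability at least $1-e^{-M}-M^22^{-n}$.*

*Proof.* For $i<t$, the probability that $\|x_t-x_i\|<r/2$ is at most $2^{-n}$. So, except with probability $M^22^{-n}$, Proposition 2 applies with $d=r/2$; note that $\gamma<r^2/20<d^2/2$.

Let $h$ be the right side of (7), rounded up. If Proposition 2 applies and $H_\gamma\ge h$, then $h<M$ and there is a set $I$ of $h$ indices such that
$$
x_i\in\operatorname{conv}\{x_j:j\notin I\}+(20\gamma/r^2)\mathbb B_n\quad\text{for all }i\in I.\tag{8}
$$
Fix $I$ and integrate first over the points with indices in $I$. By Proposition 1, condition (8) defines a subset of $(\mathbb B_n)^M$ of volume at most $\Delta^{nh}\omega_n^M$. The joint density is at most $(r^n\omega_n)^{-M}$. Hence (8) has probability at most $\Delta^{nh}r^{-nM}\le e^{-2M}$. There are at most $2^M$ choices of $I$. ∎

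## III. Flows that hide points

We now show that (7) is asymptotically exact for $r<1/\sqrt2$. In this section $n\to\infty$ and $\ln M=o(n)$. "With high probability" (w.h.p.) means with probability tending to 1.

### A. Gaussian sequences

A *standard vector* has distribution $N(0,I_n/n)$. We use two known facts.

- W.h.p., any $e^{o(n)}$ standard vectors, independent or not, all have norm $1+o(1)$.
- Let an $n'\times p$ matrix with $p\le n'$ have i.i.d. $N(0,1/n)$ entries. With probability at least $1-2e^{-nu^2/2}$, all its singular values are within $\sqrt{p/n}+u$ of $\sqrt{n'/n}$ [15, Theorem II.13].

A *Gaussian $s$-sequence* has the form $x_t=y_t(x_1,\dots,x_{t-1})+sg_t$, where the $y_t$ are measurable functions and the $g_t$ are independent standard vectors.

**Proposition 4.** *Fix $0<r<s<1$. Suppose that w.h.p. all $M$ points of a Gaussian $s$-sequence have norm at most $1+o(1)$. Then there is $\eta>0$ such that, for large $n$, the sequence $x_t/(1+\eta)$ coincides w.h.p. with an $r$-flow.*

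*Proof.* Choose $\eta$ with $e^{2\eta}/s<1/r$. Given $\tilde x_1,\dots,\tilde x_{t-1}$, form the candidate
$$
\frac{y_t\big((1+\eta)\tilde x_1,\dots,(1+\eta)\tilde x_{t-1}\big)+sg_t}{1+\eta}.
$$
Accept it as $\tilde x_t$ if it lies in $\mathbb B_n$ and $\|g_t\|\ge1-\eta$. Otherwise draw $\tilde x_t$ uniformly from $\mathbb B_n$. W.h.p. all candidates are accepted.

Since $\omega_n\le(2\pi e/n)^{n/2}$, the conditional density of $\tilde x_t$, multiplied by $\omega_n$, is at most
$$
\left(\frac{1+\eta}s\right)^ne^{n(1-(1-\eta)^2)/2}+1\le\left(\frac{e^{2\eta}}s\right)^n+1 .
$$
For large $n$ this is at most $r^{-n}$. ∎

Shrinking a set cannot decrease $H_\gamma$, so it is enough to construct Gaussian sequences. From now on, fix $s\in(0,1/\sqrt2)$ and put $a=\sqrt{1-s^2}>s$.

### B. A feedback code with convex decoding

Recursion (9) below is the classical feedback scheme [10], [11]. We precede it with a repetition phase, which brings the sum of the decoding weights below 1. This is where the inequality $s<a$ is needed.

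**Proposition 5.** *There are an integer $\ell$ and $\kappa>0$, depending only on $s$, with the following property. For every $k\ge\ell$ there is a Gaussian $s$-sequence $x,z_1,\dots,z_k$ such that:*

1. *each point is a standard vector multiplied by a constant in $(0,1]$;*
2. *$x=\sum_jw_jz_j+\sigma f$, where $f$ is a standard vector independent of $(z_1,\dots,z_k)$, and the constants satisfy $w_j>0$, $W:=\sum_jw_j\le1-\kappa$ and $0<\sigma\le s^{k-\ell}$;*
3. *the matrix with columns $z_j$ has i.i.d. rows $N(0,\Sigma/n)$, and the spectrum of $\Sigma$ lies in $[s^2,\ell]$.*

*Proof.* All vectors below are linear combinations of independent standard vectors $g_0,\dots,g_k$ with constant scalar coefficients. Write $\langle u,v\rangle=\mathbb E(u,v)$. For such vectors, orthogonality in this product implies independence.

Put $x=sg_0$. For $j\le\ell$ put
$$
z_j=ag_0+sg_j,\qquad w_j=\frac{sa}{\ell a^2+s^2}.
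$$
Let $e_j=x-\sum_{i\le j}w_iz_i$ and $\sigma_j^2=\langle e_j,e_j\rangle$. Direct calculation gives $\langle e_\ell,z_j\rangle=0$ for $j\le\ell$, and $\sigma_\ell^2=s^4/(\ell a^2+s^2)$. For $j>\ell$ put
$$
z_j=a\,e_{j-1}/\sigma_{j-1}+sg_j,\qquad w_j=a\sigma_{j-1}.\tag{9}
$$
Both $g_0=x/s$ and $e_{j-1}$ are functions of the earlier points, so this is a Gaussian $s$-sequence.

Suppose that $e_{j-1}$ is orthogonal to $z_1,\dots,z_{j-1}$. Then so is $z_j$. Also $\langle z_j,z_j\rangle=1$ and $\langle e_{j-1},z_j\rangle=w_j$. Hence $e_j$ is orthogonal to $z_1,\dots,z_j$, and $\sigma_j^2=\sigma_{j-1}^2-w_j^2=s^2\sigma_{j-1}^2$.

Take $\sigma=\sigma_k$ and $f=e_k/\sigma_k$. We have
$$
W\le\frac sa+\frac{a\sigma_\ell}{1-s}.
$$
Since $s<a$ and $\sigma_\ell\to0$ as $\ell\to\infty$, a fixed large $\ell$ makes the right side less than 1.

Finally, $\Sigma$ is the direct sum of an identity matrix and the $\ell\times\ell$ matrix $a^2\mathbf 1\mathbf 1^{\top}+s^2I$. The latter has eigenvalues $s^2$ and $\ell a^2+s^2\le\ell$. ∎

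We call this sequence a *block*, with *target* $x$ and *carriers* $z_j$. By property 2,
$$
x=\sum_jw_jz_j+(1-W)y,\qquad y=\frac{\sigma f}{1-W}.\tag{10}
$$
So the target is hidden whenever the short vector $y$ lies in the convex hull of the non-target points.

### C. Closing a simplex

To reach the term $M-n-1$ in (1), we must surround the origin with just $n+1$ points, some of which already serve as carriers.

**Proposition 6.** *Let $m=\lfloor n/\ln n\rfloor$ and $p=n-m$. Suppose that a Gaussian $s$-sequence contains points $z_1,\dots,z_p$ with property 3 of Proposition 5. It can be continued by $m+1$ points so that w.h.p.:*

1. *the new points have norm at most $1+o(1)$;*
2. *the convex hull of $z_1,\dots,z_p$ and the new points contains $\{Z\xi:\|\xi\|_\infty\le1/(12n)\}$, where $Z$ is an $n\times n$ matrix with $\|Z^{-1}\|=O(\ln n)$.*

*The new points and $Z$ depend only on $z_1,\dots,z_p$ and the new noise vectors.*

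*Proof.* Choose measurably an orthonormal basis $\phi_1,\dots,\phi_m$ of the orthogonal complement of $E=\operatorname{span}\{z_1,\dots,z_p\}$. With new standard vectors $g_1,\dots,g_{m+1}$, define
$$
z_{p+j}=a\phi_j+sg_j\quad(j\le m).
$$
Let $Z$ have columns $z_1,\dots,z_n$. In an orthonormal basis of $E$ followed by the $\phi_j$,
$$
Z=\begin{pmatrix}Z_0&sG\\0&aI+sG'\end{pmatrix},
$$
where $G$ and $G'$ have i.i.d. $N(0,1/n)$ entries and $G'$ is $m\times m$.

The matrix $(z_1,\dots,z_p)$ is an $n\times p$ matrix with such entries, multiplied by $\Sigma^{1/2}$. Apply the singular value estimate with $u=m/(4n)$, using $1-\sqrt{p/n}\ge m/(2n)$. W.h.p. the singular values of $Z_0$ lie in $[sm/(4n),\,3\sqrt\ell]$, while $\|G\|\le3$ and $\|G'\|=o(1)$. Consequently,
$$
\|Z\|=O(1),\qquad\|Z^{-1}\|=O(\ln n),\qquad\max_j\|z_{p+j}\|\le1+o(1).
$$

Put $q=\lceil n^{2/3}\rceil$, which is at most $m$ for large $n$, and put
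$$
\mu=n^{-2/5},\qquad S'=\sum_{i\le n-q}z_i,\qquad S''=\sum_{i>n-q}z_i .
$$
Define $u_i=z_i$ for $i\le n-q$ and $u_i=z_i-S'/q$ for $i>n-q$. Then $\sum_{i=1}^nu_i=S''$. Finally, put
$$
u_0=-\mu S''+sg_{m+1}.
$$
Continue the sequence by $u_{p+1},\dots,u_n,u_0$, in this order. Each of these points is a function of the past plus $s$ times a new standard vector. The bound $\|Z\|=O(1)$ gives $\|S'\|/q=O(n^{-1/6})$ and $\mu\|S''\|=O(n^{-1/15})$. This proves assertion 1.

For any $\xi$ we have $Z\xi=\sum_{i=1}^n\xi_i'u_i$, where
$$
\xi_i'=\xi_i\quad(i>n-q),\qquad\xi'_i=\xi_i+\frac1q\sum_{j>n-q}\xi_j\quad(i\le n-q).
$$
In particular, $\|\xi'\|_\infty\le2\|\xi\|_\infty$.

Given $Z$, the coordinates of $Z^{-1}g_{m+1}$ are centred Gaussian variables with standard deviations $O(\ln n/\sqrt n)$. W.h.p. they all have modulus at most $\mu/4$. Therefore
$$
u_0=-\sum_{i=1}^n\mu_iu_i\quad\text{with}\quad\mu/2\le\mu_i\le3\mu/2 .
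$$
Hence $0\in\operatorname{conv}\{u_0,\dots,u_n\}$.

Now let $\|\xi\|_\infty\le\delta=1/(12n)$ and put $\beta=4\delta/\mu$. Then
$$
Z\xi=\beta u_0+\sum_{i=1}^n(\xi_i'+\beta\mu_i)u_i .
$$
The coefficients are non-negative, and their sum is at most $4\delta/\mu+8n\delta\le1$. Give the remaining weight to the origin. This proves assertion 2. ∎

### D. The number of hidden points

**Theorem 3.** *Fix $0<r<1/\sqrt2$ and $\varepsilon\in(0,1)$. Let $M\ge n+2$ and $\ln M=o(n)$.*

1. *There are $r$-flows for which, w.h.p.,*
$$
H_0\ge\min\left\{M-n-1,\ (1-\varepsilon)M\frac{\ln(1/r)}{\ln(1/\rho)}\right\}.
$$
2. *If $\gamma\ge\rho$ and $\gamma\to0$, there are $r$-flows for which, w.h.p.,*
$$
H_\gamma\ge(1-\varepsilon)M\frac{\ln(1/r)}{\ln(1/\gamma)}.
$$

*Proof.* Choose $s\in(r,1/\sqrt2)$ with $\ln(1/s)>(1-\varepsilon/2)\ln(1/r)$. We concatenate independent blocks and independent *fillers* $sg$, where $g$ is standard. In the first case below we also add the points of Proposition 6. W.h.p. all norms are at most $1+o(1)$, so Proposition 4 turns the result into an $r$-flow.

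In each case we specify an accuracy $\sigma_*\to0$ and take the least $k\ge\ell$ with $s^{k-\ell}\le\sigma_*$. Then
$$
k+1=\frac{\ln(1/\sigma_*)}{\ln(1/s)}+O(1).\tag{11}
$$
We will always have $k=O(\ln n)$, so rounding the number of blocks is negligible.

*Assertion 1 for $M\le n^8$.* Take $\sigma_*=n^{-1/2}(\ln n)^{-3}$, so that $\ln(1/\sigma_*)\sim\ln(1/\rho)$. With $m=\lfloor n/\ln n\rfloor=o(M)$, generate
$$
h=\min\left\{M-n-1,\ \left\lfloor\frac{M-m-1}{k+1}\right\rfloor\right\}
$$
blocks, and add fillers until there are $M-m-1$ points.

There are $M-m-1-h\ge n-m$ carriers and fillers. Select the first $n-m$ of them. They have property 3 of Proposition 5, because direct sums and principal submatrices preserve the spectral bounds. Finish the sequence by Proposition 6.

The vector $y$ in (10) is independent of all carriers, fillers and closing points, and of $Z$. Condition on these, in the event described in Proposition 6. Each coordinate of $Z^{-1}y$ is then a centred Gaussian variable with standard deviation
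$$
O(\sigma_*\ln n/\sqrt n)=O\big(1/(n\ln^2n)\big).
$$
Its modulus exceeds $1/(12n)$ with probability at most $2\exp(-c\ln^4n)$, where $c>0$ is a constant. There are at most $n^9$ coordinates over all blocks. So w.h.p. all $h$ targets are hidden, and (11) gives the claimed count.

*Assertion 1 for $M>n^8$.* Use $N=\lceil M/\sqrt{\ln M}\rceil=o(M)$ fillers and $\lfloor(M-N)/(k+1)\rfloor$ blocks, and fill any unused places with further fillers.

W.h.p. the convex hull of the fillers contains $(s\rho/4)\mathbb B_n$. Estimates of this kind go back to Gluskin [16], and in our range the proof is short. For a fixed unit $\theta$ and large $M$, a standard vector satisfies $(g,\theta)\ge\rho/\sqrt8$ with probability at least $M^{-1/4}$. The probability that none of $N\ge\sqrt M$ independent standard vectors does so is at most $\exp(-M^{1/4})\le e^{-n^2}$. Take a union bound over a $(1/n)$-net of the sphere with at most $(3n)^n$ points. W.h.p. all the vectors have norm at most 2, so their convex hull has support function at least $\rho/\sqrt8-2/n\ge\rho/4$ in every direction.

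Take $\sigma_*=\kappa s\rho/8$. W.h.p. every block has $\|y\|\le2\sigma_*/\kappa=s\rho/4$. By (10) all targets are hidden, and (11) gives the count.

*Assertion 2.* Use the same arrangement of fillers and blocks, with $\sigma_*=\gamma/4$. Since $M\ge n$, the mean $\bar z$ of $N$ fillers satisfies $\|\bar z\|\le2/\sqrt N\le\rho/2$ w.h.p. Each target is then within
$$
\|\sigma f\|+\|\bar z\|\le\gamma/2+\rho/2\le\gamma
$$
of the convex combination $\sum_jw_jz_j+(1-W)\bar z$. Again, (11) gives the count. ∎

**Corollary 1.** *Fix $0<r<1/\sqrt2$, and let $M\ge n+2$ and $\ln M=o(n)$.*

1. *The worst-case value of $H_0$ over all $r$-flows is given by (1).*
2. *If $M\ge2n$ and $0\le\gamma\to0$, the worst-case value of $H_\gamma$ is*
$$
(1+o(1))\,M\,\frac{\ln(1/r)}{\ln\big(1/(\rho+\gamma)\big)} .
$$
3. *Every $r$-flow of $n+1$ points is almost surely linearly separable. Some $r$-flow of $n+2$ points is w.h.p. not linearly separable.*

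*In assertions 1 and 2 this means that, for each $\varepsilon>0$, every $r$-flow w.h.p. stays below $1+\varepsilon$ times the stated value, and some $r$-flow w.h.p. reaches $1-\varepsilon$ times it.*

*Proof.* An $r$-flow has a joint density, so any $n+1$ of its points are almost surely affinely independent. Hence $n+1$ points are linearly separable, and $H_0\le M-n-1$. The rest follows from Theorems 2 and 3, the relation $\ln(1/\rho)\sim\frac12\ln(n/\ln M)$, and the inequality $H_\gamma\ge H_0$ when $\gamma<\rho$. ∎

## IV. Fisher's discriminant above the threshold

As in [1], a set is *Fisher-separable* if $(x,x)>(x,y)$ for all its distinct points $x,y$. This implies linear separability. For $r=1$, the next theorem gives the threshold $2^{n/2}$ of [3]. Its first part is an excluded-volume estimate in the manner of [1], and a slightly weaker form of that part follows from the coupling in [9].

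**Theorem 4.** *Let $1/\sqrt2\le r\le1$.*

1. *Every $r$-flow with $M\le\sqrt{2\delta}\,(\sqrt2r)^n$ is Fisher-separable with probability at least $1-\delta$.*
2. *If $M\ge n^2(\sqrt2r)^n$, some $r$-flow is not linearly separable, with probability tending to 1 as $n\to\infty$.*

*Proof.* The inequality $(x,x)\le(x,y)$ means that $x$ lies in the ball with diameter $[0,y]$. For independent uniform $x,y\in\mathbb B_n$, this has probability $\mathbb E(\|y\|/2)^n=2^{-n-1}$. The joint density of two points of an $r$-flow is at most $r^{-2n}$ times the uniform one. Summing over ordered pairs bounds the failure probability by $M^2(2r^2)^{-n}/2$. This proves assertion 1.

For assertion 2, draw $\lfloor M/2\rfloor$ independent uniform points from $r\mathbb B_n$, and let $x$ be the shortest. Each has norm at most $1/\sqrt2$ with probability $(\sqrt2r)^{-n}$, so w.h.p. $\|x\|\le1/\sqrt2$.

The lens $L=\mathbb B_n\cap(2x+\mathbb B_n)$ is symmetric about $x$. Put
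$$
p=\min\{1,\ V_n(L)/(r^n\omega_n)\}.
$$
Draw each remaining point independently: uniformly from $L$ with probability $p$, and uniformly from $\mathbb B_n\setminus L$ otherwise. The density on $L$ is at most $1/(r^n\omega_n)$. Since $p\ge V_n(L)/\omega_n$, the density outside $L$ is at most $1/\omega_n$. So we obtain an $r$-flow.

If $\|x\|\le1/\sqrt2$, the lens contains a cone of height $1/4$ over an $(n-1)$-dimensional ball of radius $1/\sqrt2$. Using $\omega_{n-1}/\omega_n\sim\sqrt{n/(2\pi)}$, we get $p\ge cn^{-1/2}(\sqrt2r)^{-n}$ for a constant $c>0$. The number of later points in $L$ is binomial with mean at least $cn^{3/2}/2$, so w.h.p. it is at least $3n$.

Wendel's theorem [17] states that the convex hull of $N$ i.i.d. points with a density symmetric about $x$ misses $x$ with probability $2^{1-N}\sum_{i<n}\binom{N-1}i$. For $N=3n$ this tends to zero. Thus $x$ is hidden w.h.p. ∎

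**Example 2.** Let $n=10^4$ and $M=10^6$. For $r=0.72$, Theorem 4 shows that every $r$-flow is Fisher-separable with probability greater than $1-10^{-100}$. The value $r=0.7$ lies below the threshold. There, Theorem 2 still guarantees, with the same probability, that more than $87\%$ of the points are linearly separable.

**Remark 1.** Below the threshold, Fisher's discriminant cannot replace general hyperplanes in Theorem 2. Take $r<s<1/\sqrt2$ and a flow of $e^{o(n)}$ independent pairs $x=sg_0$, $z=ag_0+sg_1$. W.h.p. every pair has $(x,z)=sa+o(1)$ and $(x,x)=s^2+o(1)$. So Fisher's inequality fails for half of the points, although only a vanishing fraction of them is hidden.

## V. Conclusion

Conditioning on the future is essential in the stochastic separation theorem of [1]. With it, every fixed $r>0$ gives exponentially many separable points, and $r>1/2$ suffices for Fisher's discriminant [6]. Without it, the guarantee for all points drops to the trivial $n+1$ as soon as $r<1/\sqrt2$.

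A guarantee for almost all points survives under the general causal SmAC condition. For flows of polynomial length with bounded density and $r<1/\sqrt2$, an adversary needs asymptotically at least $\ln n/(2\ln(1/r))$ data points for each point that it hides. Linear feedback attains this rate once $M\ge2n$.

We have not determined the exact worst-case fraction when $\ln M$ is proportional to $n$. Nor do we know whether the logarithmic rate in (1) holds under causal SmAC without a density bound. At $r=1/\sqrt2$, our results place the capacity between $n+1$ and $n^2$.
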